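# Asymptotically Optimal Dynamic Average Consensus over Switching Undirected Networks with Polylogarithmic Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, to leading order, how accurately $N$ agents exchanging short messages can track the average of their time-varying inputs over a switching network. Time is discrete, each input changes by at most $\gamma$ per step, and the links are undirected and jointly connected over successive intervals of $B$ steps. Agents are labeled and know $N$, $B$ and $\gamma$. The topology and the inputs are otherwise arbitrary, but do not depend on the agents' random choices. Standard consensus filters have worst-case error quadratic in $N$ in this setting. We present a randomized algorithm with messages of polylogarithmic length whose expected error, after a start-up period, is at most $(\tfrac12+o(1))\gamma BN$. The constant $\tfrac12$ cannot be improved, even with unlimited messages. More precisely, on every admissible topology, each agent comes within $o(\gamma BN)$ of the best guarantee that unlimited communication allows. The main ingredient estimates a static average to accuracy $\epsilon$ in time proportional to $BN/\epsilon$, up to logarithmic factors, whereas sampling takes $BN/\epsilon^2$. The worst-case tracking bound also holds with high probability when the driving commands saturate at a fixed multiple of $\gamma$ larger than one.

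## 1. Introduction

In dynamic average consensus, every agent of a network measures a signal and must follow the average of all the signals by talking to its neighbors [1, 2]. Some error is unavoidable in discrete time, because information about distant agents is out of date when it arrives. In the worst case this error is linear in the number $N$ of agents. It is attained if all agents relay all inputs, but the messages then grow with the network. Consensus filters use short messages, but their worst-case error is quadratic in $N$. We ask whether this loss is necessary when the topology changes in an unknown way. For undirected links and trajectory-independent switching, we show that it is not.

#### Literature review.

The first dynamic consensus filters were designed in continuous time [3, 4], and discrete-time schemes followed in [5]. Our starting point is the work of Kia, Cortés and Martínez [1]. They bound the tracking error by the input rate divided by a gain times the algebraic connectivity. They treat switching topologies and saturation in continuous time, and list the discrete-time versions as open directions. In discrete time the gain is limited by stability, and their filter has error of order $\gamma N^2$ already on a fixed path (Remark 3.1).

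The same barrier appears in static averaging. On time-varying graphs, suitable linear iterations converge in $O(BN^2\log(1/\epsilon))$ steps [6], and quadratic time is necessary for smooth iterations with one state per agent [7]. Acceleration is available on fixed graphs [8] and on slowly varying ones [9], but these results do not improve on the quadratic rate under arbitrary switching.

In distributed computing, the work [10] aggregates data exactly on always-connected dynamic graphs in $O(N^2)$ steps with short messages, and network coding saves a logarithmic factor [11]. Recent studies of exact computation in dynamic networks include [12, 13]. Random sampling and minimum-based sketches [10, 14] reach accuracy $\epsilon$ in about $N/\epsilon^2$ steps. Inserted into our tracking scheme, they would give an error of order $N^{3/2}$. We know of no published algorithm with polylogarithmic messages and nearly linear tracking error under arbitrary switching. One obstacle is that a partial sum sent through an unreliable network may be lost or counted twice; the cost of this uncertainty is studied in [15].

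We borrow several ideas. Counting the vertices adjacent to the intersection of a forward and a backward reachable set comes from the exploration of temporal graphs [16]; see also [17]. The bounds there depend on the degrees or allow two moves per step, and we need neither. Removing bias by random truncation is the method of [18, 19]. Dyadic decompositions of running sums are standard in continual counting [20, 21].

#### Statement of contributions.

We consider labeled agents that know $N$, $B$ and $\gamma$ and broadcast over undirected, $B$-connected graphs. The graphs and the inputs are independent of the algorithm's random choices. Let $A^i(t)$ be the mean age, at time $t$, of the freshest information that agent $i$ could possibly have about the inputs. No algorithm can guarantee an expected error below $\gamma A^i(t)$, and this quantity can be as large as $\gamma B(N-1)/2$.

Our main result, Theorem 6.1, gives for each $\eta\in[1/N,1]$ an algorithm with messages of $O(\eta^{-2}\log^{13}N)$ bits. At each time after a start-up period, with high probability, the error of every agent $i$ is at most
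$$\gamma A^i(t)+\gamma B(\eta N+2).$$
The best worst-case error with polylogarithmic messages is therefore $(\frac12+o(1))\gamma BN$, the same as with unlimited ones. We assume no degree bound and no dwell time.

The proof rests on Theorem 5.1, which estimates a static average with an error inversely proportional to the time available. Its algorithm repeatedly moves the inputs onto half as many agents. Transfers are not acknowledged, and rare, expensive retransmissions make them exactly unbiased. A reachability property of undirected switching graphs (Lemma 4.2) keeps their variance small. Finally, we extend the worst-case bound to agents with limited control authority.

The constants and logarithmic factors are large, so the result should be read as a fundamental limit and not as a design for small networks. The start-up period is quadratic in $N$.

#### Organization.

Section 2 sets up the notation and the network model. Section 3 states the problems and the lower bound. Section 4 studies reachability, and Section 5 treats static inputs. Section 6 proves the main result, Section 7 adds saturation, and Section 8 concludes.

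## 2. Preliminaries

### 2.1 Notational conventions

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, and let $\lambda=\lceil\log_2N\rceil$. Superscripts identify agents, and $\bar u=\frac1N\sum_iu^i$. A *$p$-sample* of a finite set contains each element independently with probability $p$. The constants hidden in $O(\cdot)$ are absolute.

We use three standard inequalities.

- (Chernoff) A sum of independent Bernoulli variables with mean at most $\mu$ reaches $6\mu$ with probability at most $2^{-6\mu}$.
- (Hoeffding) The average of $n$ independent variables in an interval of length $L$ deviates from its mean by $\epsilon$ or more with probability at most $2e^{-2n\epsilon^2/L^2}$.
- (Doob) A nonnegative martingale with mean at most $\mu$ ever exceeds $c\mu$ with probability at most $1/c$.

### 2.2 Time-varying interactions

At each *step* $t=0,1,\dots$, every agent reads its input, produces its output, and then broadcasts one message. The message is received by its neighbors in an undirected graph $\mathcal G(t)$ on $\mathcal V$, which the agents do not know.

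*Round* $r$ consists of the steps $rB,\dots,(r+1)B-1$, and $\mathcal G_r$ is the union of their graphs. The topology is *$B$-connected* if every $\mathcal G_r$ is connected. We write $\mathcal N_r[X]$ for a set $X$ together with its neighbors in $\mathcal G_r$.

Unless stated otherwise, an agent repeats one message throughout a round and processes what it has heard when the round ends. A round is then exactly one broadcast over $\mathcal G_r$. Every message includes the sender's label.

### 2.3 Flooding and age of information

Fix an interval of rounds $r_0,\dots,r_1-1$ and a subset $S$ of *active* rounds. A packet is *flooded* on $S$ if everyone who holds it keeps it and broadcasts it in each active round.

Let $F_r(Y)$ be the set of holders at the start of round $r$ when the initial holders are $Y$. Let $R_r(y)$ be the set of agents from which a packet held at the start of round $r$ reaches $y$ by the end of the interval. Thus $F_{r_0}(Y)=Y$, $R_{r_1}(y)=\{y\}$, and
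$$F_{r+1}(Y)=\mathcal N_r[F_r(Y)],\qquad R_r(y)=\mathcal N_r[R_{r+1}(y)]\qquad\text{for }r\in S. \tag{1}$$
Neither set changes in an inactive round. The same operator appears in both recursions because the links are undirected. By connectivity, each active round enlarges a nonempty proper subset of $\mathcal V$. In particular, $N$ active rounds take a packet to everyone.

For $t\ge BN$, the *age* $\alpha_{ij}(t)$ is the least $\alpha\ge0$ such that a packet held by $j$ at the start of step $t-\alpha$, and relayed without delay at every step, is held by $i$ at the start of step $t$. The *mean age* is $A^i(t)=\frac1N\sum_j\alpha_{ij}(t)$.

**Lemma 2.1** *(Bound on the age).* Let the topology be $B$-connected, and let $t=rB+t'$ with $r\ge N$ and $0\le t'<B$. Then
$$\alpha_{ij}(t)\le B(N-1)+t',\qquad A^i(t)\le B(N-1)/2+t'.$$
For $t'=0$, the second bound is attained on some $B$-connected topology.

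*Proof.* For $0\le n<N$, at least $n+1$ agents can reach $i$ during the rounds $r-n,\dots,r-1$. So the $(n+1)$th smallest age is at most $nB+t'$, which gives both bounds. For equality, take a path with endpoint $i$ whose edges are present only at the steps divisible by $B$. ∎

## 3. Problem statement

Agent $i$ has a real input $u^i$ satisfying
$$|u^i(t+1)-u^i(t)|\le\gamma\qquad\text{for all }t, \tag{2}$$
where $\gamma>0$. The inputs need not be bounded.

The following assumptions hold throughout. The topology is undirected and $B$-connected. Each agent knows its label, the current step, $N$, $B$ and $\gamma$. The topology and the inputs are fixed independently of the algorithm's random choices, which corresponds to the trajectory-independent switching of [1]. For ease of exposition the agents share a random string; Remark 6.1 removes this assumption.

**Problem 1** *(Dynamic average consensus with short messages).* Using messages of length polylogarithmic in $N$, compute estimates $z^i(t)$ of $\bar u(t)$ with the smallest possible steady-state error.

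Ramp inputs $u^i(t)=\gamma\zeta^it$ suggest what this takes. Tracking them with error $O(\gamma BN)$ determines $\bar\zeta$ to accuracy $O(BN/t)$. This leads to a static problem.

**Problem 2** *(Average consensus under a deadline).* Given constants $\zeta^i\in[0,1]$ and $T$ rounds, use short messages to estimate $\bar\zeta$ with an error of order $N/T$.

The last problem concerns agreement states that are physical quantities. Let $\operatorname{sat}_{\bar c}$ denote the projection onto $[-\bar c,\bar c]$.

**Problem 3** *(Limited control authority).* Solve Problem 1 with states obeying $x^i(t+1)=x^i(t)+\operatorname{sat}_{\bar c}(c^i(t))$, where $c^i$ is the driving command.

The age of information limits all solutions.

**Proposition 3.1** *(Lower bound on the tracking error).* Fix a topology, an agent $i$, a time $t\ge BN$, and any algorithm, possibly randomized and with unlimited messages. There are inputs satisfying (2), all zero at time $0$, such that $\mathbb E|z^i(t)-\bar u(t)|\ge\gamma A^i(t)$.

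*Proof.* Consider the two families of inputs
$$u^j_\pm(t')=\pm\gamma\max\{0,\ t'-t+\alpha_{ij}(t)\}.$$
The output $z^i(t)$ depends on $u^j$ only through its values up to time $t-\alpha_{ij}(t)$. It therefore has the same distribution in both cases. The two averages at time $t$ are $\pm\gamma A^i(t)$, and the triangle inequality gives the claim. ∎

**Remark 3.1** *(Comparison with a linear filter).* Run the discrete-time algorithm of [1], with stepsize $\delta$ and gain $\beta$, on a fixed path with unit weights and even $N$. The stepsize condition of [1] requires $\delta\beta<1/2$ when $N\ge4$. Give the input $\gamma t$ to the first half of the path and $-\gamma t$ to the second, so that $\bar u=0$. The steady state satisfies $\delta\beta(x^i-x^{i+1})=\gamma\min\{i,N-i\}$. The error at an endpoint is therefore $\gamma N^2/(8\delta\beta)>\gamma N^2/4$.

## 4. Reachability over switching undirected networks

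Our algorithm can give each packet only a small fraction of the rounds. This section shows what a packet achieves with them.

In the setting of Section 2.3, define the *core* of agent $y$ at round $r$ as
$$I_r(y)=F_r(\{y\})\cap R_{r+1}(y).$$
It contains $y$. If $I_r(y)\ne\mathcal V$, the set $\mathcal N_r[I_r(y)]\setminus I_r(y)$ is nonempty, and we call its least element $w_r(y)$ the *witness* of $y$ at round $r$. These objects are defined for inactive rounds too, and they do not depend on whether $r$ itself is active.

Part (a) of the next result is the counting idea from [16] mentioned in the introduction.

**Lemma 4.1** *(Witnesses and contact sets).*

(a) An agent is the witness of $y$ in at most two active rounds.

(b) Suppose the interval has $\ell$ rounds, all active, and define the *contact set* $C(y)=\bigcup_r\mathcal N_r[I_r(y)]$. Then $|C(y)|\ge\min\{N,\ell/2\}$, and a packet flooded from $y$ reaches all of $C(y)$.

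(c) In the situation of (b), let $\mathcal H\subseteq\mathcal V$ be known to all. By flooding a packet that carries one label, $y$ can learn the least element of $\mathcal H\cap C(y)$, or that there is none.

*Proof.* Let $r$ be active and $w=w_r(y)$. By (1), $w$ belongs to both $F_{r+1}(\{y\})$ and $R_r(y)$. Since $w\notin I_r(y)$, either it enters the increasing sequence $F_r(\{y\})$ at this round or it leaves the decreasing sequence $R_r(y)$. Each can happen only once, which proves (a).

For (b), either some core equals $\mathcal V$, or (a) gives at least $\ell/2$ distinct witnesses. Moreover, $\mathcal N_r[I_r(y)]\subseteq F_{r+1}(\{y\})$.

For (c), start the packet with the label $\infty$, and let each holder keep the least label it has seen in it. At the end of round $r$, each $v\in F_r(\{y\})$ also includes in this minimum the labels in $\mathcal H\cap\mathcal N_r[\{v\}]$, which it has just heard. These labels enter the final minimum at $y$ exactly when $v\in R_{r+1}(y)$. So $y$ ends with the minimum of $\mathcal H\cap C(y)$. ∎

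The next result says that a random part of any set of agents reaches most of that set, even when few rounds are active.

**Lemma 4.2** *(Reaching a set from a sample of it).* Let $X\subseteq\mathcal V$ and $\pi,\theta\in(0,1]$. Give a packet to a $\pi$-sample $Y$ of $X$, and flood it on an independent $\theta$-sample of an interval of $4N$ rounds. The expected number of agents of $X$ that do not receive it is at most
$$\frac{3}{\pi\theta}+\frac{8|X|}{\theta^2N}.$$

*Proof.* Let $p=\theta/2$. We may assume that the active set contains two independent $p$-samples $S$ and $S'$ of the rounds, since their union is a sample with parameter at most $\theta$. Define reachable sets, cores and witnesses using $S$ alone.

Call round $r$ *private* for $y\in X$ if $w_r(y)$ exists and
$$w_r(y)\notin\mathcal N_r[F_r(Y\setminus\{y\})].$$
We first count the private pairs $(y,r)$ with $y\in Y$ and $r\in S$. The witness of such a pair lies in $F_{r+1}(\{y\})$ but not in $F_{r+1}(Y\setminus\{y\})$. So $y$ reaches it strictly before any other member of $Y$ does, and the witness determines $y$. By Lemma 4.1(a), there are at most $2N$ such pairs.

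Whether $r$ is private for $y$ depends only on $Y\setminus\{y\}$ and $S\setminus\{r\}$. It is thus independent of the event $\{y\in Y,\ r\in S\}$, which has probability $\pi p$. Counting now over all $y\in X$ and all rounds, the expected number of private pairs is at most $2N/(\pi p)$. Consequently, the expected number of agents with at least $2N$ private rounds is at most $1/(\pi p)=2/(\pi\theta)$.

The event $Y=\emptyset$ contributes at most $|X|(1-\pi)^{|X|}\le1/(\pi\theta)$ to the expectation in the statement.

It remains to fix $S$, a nonempty $Y$, and an agent $y\in X$ with fewer than $2N$ private rounds. If some core of $y$ equals $\mathcal V$, then every agent reaches $y$, and $y$ receives the packet. Otherwise more than $2N$ rounds have a witness and are not private. Group these rounds by witness. At most $N$ of them are left over when each group is split into pairs, so we obtain at least $N/2$ disjoint pairs $r<r'$ with a common witness.

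Suppose both rounds of such a pair belong to $S'$, and let $w$ be their witness. Since $r$ is not private, $w$ holds the packet after round $r$. In round $r'$ it passes the packet to an agent of $I_{r'}(y)\subseteq R_{r'+1}(y)$, from which it reaches $y$. The probability that $S'$ contains none of the pairs is at most
$$(1-p^2)^{N/2}\le e^{-p^2N/2}\le\frac{2}{p^2N}=\frac{8}{\theta^2N}.$$
Adding the three contributions completes the proof. ∎

## 5. Average consensus under a deadline

Here we solve Problem 2. Each agent holds a nonnegative *mass*, and the goal is to estimate the total. We concentrate the mass on fewer and fewer agents, until those that remain have time to announce their masses in turn.

### 5.1 A stage that halves the number of holders

Let $s<k\le2^\lambda$ be powers of two, and suppose that at most $k$ agents have nonzero mass. Set
$$\ell=\Big\lceil\frac{4\lambda N}{k}\Big\rceil,\qquad H=ks,\qquad J=\log_2\frac ks,\qquad\theta_j=\frac{2^js}{k}\quad(0\le j\le J).$$
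A *stage* consists of $H$ *windows* of $\ell$ rounds each, followed by $s$ *blocks* of $4N$ rounds each. Since $k\le 2N$, it lasts at most $10\lambda Ns$ rounds. Let $C(a,\tau)$ be the contact set of agent $a$ in window $\tau\in\{1,\dots,H\}$. The stage runs as follows.

1. **Hubs.** Draw a uniformly random set of $k/2$ agents, called hubs. Let $h(a,\tau)$ be the least hub in $C(a,\tau)$. If there is none, let it be the least hub overall.

2. **Tokens.** An agent with mass $m$ splits it into $\lceil km\rceil$ tokens, all of mass $1/k$ except possibly for a lighter last one. Each token is named by its owner and a serial number. Steps 3–5 use independent randomness for each token.

3. **Probe.** A token owned by $a$ draws a uniformly random window $\tau$. In that window, $a$ uses Lemma 4.1(c) to learn $h(a,\tau)$, which becomes the token's *destination*.

4. **Schedules.** For each *level* $j=0,\dots,J$, draw a set of active rounds. Each window $\sigma>\tau$ is entirely active with probability $\min\{1,k\theta_j/(\sigma-\tau)\}$, and is otherwise inactive. One block is chosen uniformly, and a $\theta_j$-sample of its rounds is active. Given $\tau$, all these choices are independent.

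5. **Attempts.** Independently, draw $\Lambda\in\{0,\dots,J\}$ with $\mathbb P(\Lambda\ge j)=2^{-j}$. For each $j\le\Lambda$, the owner floods on schedule $j$ a packet containing $j$ and the token's name, mass and destination.

6. **Collection.** All old masses are erased. For each token addressed to it that it has received, a hub adds to its new mass $2^j$ times the mass of the token, where $j$ is the lowest level received.

The random choices of a token are read from the shared string at a position determined by its name. Every relay therefore knows the token's schedules. For now we let messages be as long as needed, so that different packets do not interfere.

### 5.2 Analysis of one stage

We say that level $j$ of a token *fails* if a packet flooded on its schedule would not reach the destination. This event is defined whether or not $j\le\Lambda$. Level $J$ never fails, because $\theta_J=1$.

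**Lemma 5.1** *(Probability of failure).* For every token, level $j$ fails with probability at most
$$\frac1s+\frac{34\lambda}{k\theta_j^2}.$$

*Proof.* Let $a$ be the owner, and write $h(\tau)=h(a,\tau)$ and $\theta=\theta_j$.

Call a window $\tau$ *empty* if $C(a,\tau)$ contains no hub. By Lemma 4.1(b), a given window is empty with probability at most
$$e^{-k\ell/(4N)}\le e^{-\lambda}\le\frac1k\le\frac1{2s}.$$

Now fix the hubs. Call a nonempty window *final* if no later nonempty window has the same value of $h$. At most $k/2$ windows are final, so the probe uses one with probability at most $k/(2H)=1/(2s)$.

Every other nonempty window $\tau$ has a successor $\tau^+$, the next nonempty window with $h(\tau^+)=h(\tau)$. Divide these windows into classes. The class with indices $(n,b)$ consists of the $\tau$ with
$$2^n\le\tau^+-\tau<2^{n+1},\qquad\lceil\tau/2^n\rceil=b.$$
There are $\log_2H\le2\lambda$ values of $n$, and $H/2^n$ values of $b$ for each.

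Fix a class $\mathcal C$. Any $\tau,\sigma\in\mathcal C$ satisfy $|\tau-\sigma|<2^n$, which has two consequences. First, $h$ is injective on $\mathcal C$, because a repeated value would give a successor at distance less than $2^n$. Second,
$$0<\sigma^+-\tau<3\cdot2^n.$$
Let $X=h(\mathcal C)$, and suppose that the probe uses a window $\tau\in\mathcal C$. The distinct windows $\sigma^+$, for $\sigma\in\mathcal C$, are then active independently, each with probability at least
$$\pi=\min\Big\{1,\frac{k\theta}{3\cdot2^n}\Big\}.$$
If $\sigma^+$ is active, the packet reaches $h(\sigma)\in C(a,\sigma^+)$ by Lemma 4.1(b). So, when the windows end, the holders include a $\pi$-sample of $X$.

If $\pi=1$, the destination $h(\tau)$ already has the packet. Otherwise, the probability of failure is at most the probability that $h(\tau)$ is not reached from a $\pi$-sample of $X$ during the chosen block. This experiment is the same for all $\tau\in\mathcal C$, and $h(\tau)$ runs once through $X$. Applying Lemma 4.2 to each possible block gives
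$$\sum_{\tau\in\mathcal C}\mathbb P(\text{failure}\mid\tau)\le\frac{9\cdot2^n}{k\theta^2}+\frac{8|\mathcal C|}{\theta^2N}.$$
Sum over the classes and divide by $H$. Since $k\le2N$, the result is at most $(18\lambda+16)/(k\theta^2)\le34\lambda/(k\theta^2)$. Adding the empty and the final windows proves the claim. ∎

**Lemma 5.2** *(A stage is unbiased and has small variance).* Let the total mass be $W$ before a stage and $W'$ after it. For any given initial masses,
$$\mathbb EW'=W,\qquad\operatorname{Var}W'\le\frac{69\lambda W}{s^2}.$$

*Proof.* For a given token, let $j^*\le J$ be the lowest level that does not fail. The token contributes to $W'$ its mass multiplied by
$$\xi=2^{j^*}\mathbf 1\{\Lambda\ge j^*\}.$$
The variable $\Lambda$ is independent of the hubs, the probe and the schedules. Conditionally on these, $\xi$ has mean $1$ and second moment $2^{j^*}$. Hence $\mathbb EW'=W$, and Lemma 5.1 gives
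$$\operatorname{Var}\xi=\mathbb E2^{j^*}-1=\sum_{j=0}^{J-1}2^j\,\mathbb P(j^*>j)\le\sum_{j=0}^{J-1}2^j\Big(\frac1s+\frac{34\lambda k}{4^js^2}\Big)\le\frac{69\lambda k}{s^2}.$$
Given the hubs, the multipliers of different tokens are independent and have mean $1$. They are therefore uncorrelated. Each token has mass at most $1/k$, so the squared masses sum to at most $W/k$. The variance bound follows. ∎

A token is *active* in a round if its probe or one of its attempts $j\le\Lambda$ uses that round. Different tokens are active independently.

**Lemma 5.3** *(Communication load).* In any given round, a token is active with probability at most $7\lambda^2/k$.

*Proof.* The probe uses window $\sigma$ with probability $1/H\le1/k$. Level $j$ is attempted and uses window $\sigma$ with probability at most
$$2^{-j}\,\frac1H\sum_{\tau<\sigma}\frac{k\theta_j}{\sigma-\tau}\le\frac{1+\ln H}{k}\le\frac{3\lambda}{k}.$$
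It is attempted and uses a given round of a block with probability $2^{-j}\theta_j/s=1/k$. There are $J+1\le2\lambda$ levels, and a union bound concludes. ∎

### 5.3 The estimator

**Theorem 5.1** *(Solution of Problem 2).* Let $M,Q\ge1$ and $T\in[N,N^2]$ be integers, and let each $\zeta^i\in[0,1]$ be a multiple of $1/Q$. Under the assumptions of Section 3, there is an algorithm that runs for $T$ rounds, uses messages of $O(M\lambda^2\log(NMQ))$ bits, and has the following property. With probability at least $4/5$, all agents output the same number $\hat\zeta$, and
$$|\hat\zeta-\bar\zeta|\le\frac{800\lambda^3}{\sqrt M}\cdot\frac NT. \tag{3}$$

*Proof.* If $T<11\lambda^2N$, draw $M$ independent uniform agents, flood their values in parallel, and output the mean. By Chebyshev's inequality, the error is at most $2/\sqrt M$ with probability at least $15/16$. This implies (3).

Otherwise, let $s$ be the largest power of two with $11\lambda^2Ns\le T$. Then $T/(22\lambda^2N)\le s<N/2$. Start with the masses $\zeta^i/N$ and run the stages $k=2^\lambda,2^{\lambda-1},\dots,2s$. Then let the $s$ hubs of the last stage flood their masses one after another, so that everyone learns the final total. This takes at most $10\lambda^2Ns+Ns\le T$ rounds. Run $M$ independent copies in parallel and output the mean of their totals.

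*Accuracy with unrestricted messages.* By Lemma 5.2, the total mass of one copy is a nonnegative martingale that starts at $\bar\zeta\le1$. There are at most $\lambda$ stages, so its final variance is at most $69\lambda^2/s^2$. The output is therefore unbiased, with standard deviation at most
$$\frac{\sqrt{69}\,\lambda}{s\sqrt M}\le\frac{200\lambda^3N}{T\sqrt M}.$$
By Chebyshev's inequality, (3) fails with probability at most $1/16$.

*Message length.* By Doob's inequality, the combined mass of all copies stays at most $16M$, except with probability $1/16$. Condition on the state at the start of a stage at which this bound holds. The copies then create at most $kM+16kM=17kM$ tokens. By Lemma 5.3, the number of active tokens in a round is a sum of independent Bernoulli variables with mean at most $119\lambda^2M$. By Chernoff's inequality, it reaches $714\lambda^2M$ with probability at most $2^{-714\lambda^2}$. Summed over at most $N^2$ rounds, this is less than $1/16$.

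An agent sends at most one entry per active token. The entry contains the copy, the name, the mass, one label, and $J+1$ bits that say which levels are being relayed. All masses are integer multiples of $1/(QN2^\lambda)$, so no rounding is needed. While the combined mass is at most $16M$, an entry or a final mass takes $O(\log(NMQ))$ bits.

Now impose the resulting limit on the message length, and let agents drop whatever does not fit. Outside the two exceptional events just described, the execution does not change. The total probability of failure is at most $3/16<1/5$. ∎

## 6. Dynamic average consensus with optimal tracking error

Over $T$ rounds an input moves by at most $\gamma BT$. Theorem 5.1 estimates the average movement during the next $T$ rounds with relative accuracy of order $N/T$. The absolute error is thus of order $\gamma BN$ for every $T$, and we can afford to combine all time scales.

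Fix $\eta\in[1/N,1]$ and $\kappa\ge2$. At the start of round $r$, agent $i$ computes the integer
$$q^i(r)=\lfloor u^i(rB)/(\gamma B)\rfloor.$$
By (2), $|q^i(r+1)-q^i(r)|\le1$. For $d=0,\dots,\lambda$, let $T_d=2^dN$. An *interval of order $d$* is an interval $[b,b+T_d]$ with $b\ge0$ a multiple of $T_d$. The *increment* of agent $i$ over it is $q^i(b+T_d)-q^i(b)$, which lies in $[-T_d,T_d]$.

The algorithm has three parts, which run in parallel in separate fields of the messages.

**(A) Distant past.** The agents take turns of $N$ rounds to flood their integers $q^i(0)$, one bit per turn, in a self-delimiting code. After each interval of order $\lambda$, they also flood their increments over it, one agent after another. This takes $N^2\le T_\lambda$ rounds.

**(B) Intermediate past.** After each interval of order $d<\lambda$, the agents spend the next $T_d$ rounds estimating their mean increment over it. They map the increments affinely from $[-T_d,T_d]$ to $[0,1]$ and apply Theorem 5.1 with
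$$T=T_d,\qquad Q=2T_d,\qquad M=\lceil(6400\lambda^4/\eta)^2\rceil.$$
They run $O(\kappa\lambda)$ independent repetitions in parallel. Each agent takes the median of its outputs, maps it back, and projects it onto $[-T_d,T_d]$.

**(C) Recent past.** For each multiple $b$ of $N$, draw $O(\kappa\lambda/\eta^2)$ independent uniform agents. At the start of each round $r\in[b,b+2N)$, a sampled agent $j$ issues the record $(r-b,\ q^j(r)-q^j(b))$. At every step of these rounds, all agents relay without delay the newest such record they have from each sampled agent.

To define the output at a step $t$ of round $r\ge2T_\lambda$, let
$$b_d=(\lfloor r/T_d\rfloor-1)\,T_d.$$
Every interval of order $d$ that ends by $b_d$ has been processed, because $b_d+T_d\le r$. Moreover,
$$b_d-b_{d+1}\in\{T_d,2T_d\},\qquad N\le r-b_0<2N. \tag{4}$$
So $[b_\lambda,b_0]$ splits into processed intervals, at most two of each order $d<\lambda$. Let $\Sigma^i$ be the sum of agent $i$'s estimates for these intervals. Let $\Phi^i$ be the mean, over the sample for $b=b_0$, of the increments in its newest records. Once the initial values have been sent, part (A) provides $\bar q(b_\lambda)$ exactly. The output is
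$$z^i(t)=\gamma B\,\big(\bar q(b_\lambda)+\Sigma^i+\Phi^i\big). \tag{5}$$
Until these quantities are available, the agent outputs $u^i(t)$.

**Theorem 6.1** *(The algorithm (5) solves Problem 1).* Let the assumptions of Section 3 hold, and let $\eta\in[1/N,1]$ and $\kappa\ge2$. The algorithm uses messages of $O(\kappa\eta^{-2}\lambda^{13})$ bits. There is a time
$$t_0=O\Big(BN^2\log\Big(2+\max_i\frac{|u^i(0)|}{\gamma B}\Big)\Big)$$
such that, for each $t\ge t_0$, with probability at least $1-N^{-\kappa}$,
$$|z^i(t)-\bar u(t)|\le\gamma A^i(t)+\gamma B(\eta N+2)\qquad\text{for all }i\in\mathcal V. \tag{6}$$
In every execution, the error is at most $11\gamma BN^2$ for all $t\ge t_0$.

*Proof.* Let $t_0$ be the first step, not earlier than $2BT_\lambda$, by which the initial values have been sent. Every agent sends one bit per $N^2$ rounds, so $t_0$ has the stated order.

Part (B) dominates the message length. It has $\lambda$ orders with $O(\kappa\lambda)$ repetitions each. Since $\log M=O(\lambda)$, a repetition uses $O(M\lambda^3)=O(\eta^{-2}\lambda^{11})$ bits.

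Fix $t\ge t_0$. A successful repetition in part (B) estimates a mean increment with error at most
$$2T_d\cdot\frac{800\lambda^3N}{T_d\sqrt M}\le\frac{\eta N}{4\lambda}.$$
If more than half of the repetitions succeed, every agent's median satisfies this bound, and the projection preserves it. By Hoeffding's inequality, $O(\kappa\lambda)$ repetitions make this happen for all of the at most $2\lambda$ intervals in (5), except with probability $N^{-\kappa}/2$. In that case,
$$|\bar q(b_\lambda)+\Sigma^i-\bar q(b_0)|\le\eta N/2\qquad\text{for all }i. \tag{7}$$

Next, let $r_{ij}=\lfloor(t-\alpha_{ij}(t))/B\rfloor$. By Lemma 2.1 and (4), $b_0\le r_{ij}<b_0+2N$. If $j$ is sampled, its newest record at agent $i$ is that of round $r_{ij}$. So $\Phi^i$ is a mean of independent uniform draws from the $N$ fixed numbers $q^j(r_{ij})-q^j(b_0)$, which lie in $[-2N,2N]$. By Hoeffding's inequality and a union bound, $O(\kappa\lambda/\eta^2)$ draws give
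$$\Big|\Phi^i+\bar q(b_0)-\frac1N\sum_jq^j(r_{ij})\Big|\le\eta N/2\qquad\text{for all }i, \tag{8}$$
except with probability $N^{-\kappa}/2$. Finally, (2) and the definition of $q^j$ give
$$|\gamma B\,q^j(r_{ij})-u^j(t)|\le\gamma\alpha_{ij}(t)+2\gamma B.$$
Averaging over $j$ and combining with (5), (7) and (8) proves (6).

For the last claim, the projections bound the left-hand side of (7) by $4\sum_{d<\lambda}T_d\le8N^2$. Both $\Phi^i$ and $\bar q(r)-\bar q(b_0)$ lie in $[-2N,2N]$, and $|\gamma B\bar q(r)-\bar u(t)|\le2\gamma B$. The error is therefore at most $\gamma B(8N^2+4N+2)\le11\gamma BN^2$. ∎

**Corollary 6.1** *(Optimal worst-case tracking error).* Under the assumptions of Section 3, messages of $O(\log^{15}N)$ bits suffice to guarantee, for all $t\ge t_0$,
$$\mathbb E\max_i|z^i(t)-\bar u(t)|\le\Big(\frac12+O\Big(\frac1{\log N}\Big)\Big)\gamma BN.$$
No algorithm, whatever its message length and start-up time, guarantees a bound below $\gamma B(N-1)/2$.

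*Proof.* Apply Theorem 6.1 with $\eta=1/\lambda$ and $\kappa=2$, and bound $A^i(t)$ by Lemma 2.1. The event on which (6) fails adds at most $11\gamma B$ to the expectation. The lower bound is Proposition 3.1 on the path of Lemma 2.1. ∎

**Remark 6.1** *(Shared randomness is not needed).* We use Newman's argument [22]. One call to Theorem 5.1 in part (B) involves one of $2^{O(N^4)}$ possible combinations of graphs $\mathcal G_r$ and increments. By Hoeffding's inequality and a union bound, there is a fixed list of $O(N^4)$ random strings of which at least three quarters succeed for every combination. This success rate suffices for the median. Agent 1 can draw indices into the list privately and flood them during the preceding $N$ rounds. It can announce the samples of part (C) in the same way. The bounds of Theorem 6.1 are unchanged, although the list is not constructed explicitly.

**Remark 6.2** *(Role of undirected links).* Symmetry of the links is used only through Section 4. If the $\mathcal G_r$ are merely strongly connected digraphs, part (B) can instead flood $T_d/N$ random increments in turn. The error per interval is then of order $\sqrt{NT_d}$, and the tracking error is $O(\gamma BN^{3/2})$. Theorem 5.1 is what lowers the exponent from $3/2$ to $1$.

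## 7. Dynamic average consensus with limited control authority

To solve Problem 3, we use the cascade of an information phase and a motion phase proposed in [1]. The information phase is (5), and the motion phase is
$$x^i(t+1)=x^i(t)+\operatorname{sat}_{\bar c}\big(z^i(B\lfloor t/B\rfloor)-x^i(t)\big). \tag{9}$$
A common ramp input shows that $\bar c\ge\gamma$ is necessary for a bounded error.

**Corollary 7.1** *(The algorithm (9) solves Problem 3).* Under the hypotheses of Theorem 6.1, let $\bar c>\gamma$. For any initial states and each sufficiently large $t$,
$$\max_i|x^i(t)-\bar u(t)|\le\gamma B\big((\tfrac12+\eta)N+3\big)$$
with probability at least $1-\big(3+\frac{12\gamma}{\bar c-\gamma}\big)N^{2-\kappa}$.

*Proof.* Let $e^i(t)=|x^i(t)-\bar u(t)|$. Suppose that the reference in (9) is within $E$ of $\bar u(t)$. The state either reaches the reference or moves toward it by $\bar c$ without passing it. In both cases $|x^i(t+1)-\bar u(t)|\le\max\{E,\ e^i(t)-\bar c\}$, and hence
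$$e^i(t+1)\le\max\{E+\gamma,\ e^i(t)-(\bar c-\gamma)\}. \tag{10}$$
For $t\ge t_0+B$, the last claim of Theorem 6.1 lets us take $E+\gamma=12\gamma BN^2$. So $e^i\le12\gamma BN^2$ from some deterministic time on.

Now consider the $\lceil12\gamma BN^2/(\bar c-\gamma)\rceil$ steps that precede a large time $t$. They meet at most $3+12\gamma N^2/(\bar c-\gamma)$ rounds. With the stated probability, (6) holds at the first step of each of these rounds. By Lemma 2.1, we can then take $E+\gamma=\gamma B((\frac12+\eta)N+3)$ throughout these steps. Iterating (10) over them proves the claim. ∎

## 8. Conclusions

We have shown that, over undirected $B$-connected networks with trajectory-independent switching, labeled agents with polylogarithmic messages can track an average as well as agents with unlimited messages, up to an additive $o(\gamma BN)$. The optimal worst-case error is $(\frac12+o(1))\gamma BN$, so the quadratic error of consensus filters is not forced by the length of their messages.

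Several questions remain open. We do not know whether linear error can be attained deterministically, against a topology that reacts to the messages, or on weight-balanced digraphs with one-way links. It would also be useful to reduce the logarithmic factors and the memory, since a relay may store a number of packets nearly linear in $N$. Finally, our algorithm discloses individual inputs, and combining its accuracy with the privacy requirements of [1] is a natural next step.
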